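\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\A{\mathbb{A}}
\def\EE{\mathbb{E}}
\def\E{\mathcal{E}}
\def\LL{\mathcal{L}}
\def\T{\mathcal{T}}
\def\s{\sigma}
\def\e{\varepsilon}
\def\Om{\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\rc}[1]{|\!|\!|#1|\!|\!|}


\begin{document}

\title{The extreme trace norms of random block circulants and the noncommutative Khintchine constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the best constant in the noncommutative Khintchine inequality for the trace norm, with real or complex Gaussian variables and $m\times m$ coefficients, exceeds $1/\sqrt2$ by a quantity of exact order $1/\ln 2m$. We apply this to random symmetric band circulants made of independent identically distributed real $m\times m$ blocks that are isotropic with variance $\s^2$. The limit of their expected normalized trace norm (energy) is $2\s/\sqrt\pi$ for $m=1$. For general $m$ we show that its infimum is $\s\big(1+\Theta(1/\ln 2m)\big)$ and its supremum is $\s\big(\sqrt2-\Theta(1/\ln 2m)\big)$, and that the same holds if only adjacency matrices of graphs are allowed.
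\end{abstract}

\section{Introduction}\label{S0}

The sum of the singular values of a matrix is called its trace norm in analysis and its energy in graph theory. Nikiforov \cite{Nik} found the asymptotic energy of random graphs from the semicircle law, and Blackburn and Shparlinski \cite{BSh} estimated the average energy of circulant graphs. Koshkin \cite{Kos} proved that a random symmetric circulant of size $n$ and band width $b$, with entries of variance $\s^2$ and finite third moment, has expected energy $n\sqrt b\,\big(\frac{2\s}{\sqrt\pi}+o(1)\big)$. He compared this constant with those of several other ensembles, and proposed extending the result to circulants made of blocks of a fixed size $m$.

With blocks the constant is no longer universal, since it depends on the correlations inside a block. We ask how far it can be moved in either direction for a given $m$. The central limit theorem identifies it with the expected normalized trace norm of an $m\times m$ Gaussian series $\sum g_kA_k$. Lower bounds for such norms are the subject of the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LPP}.

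When the size of the coefficients is unrestricted the best constant in that inequality is known. Haagerup and Musat \cite{HM} showed that it is $1/\sqrt2$ for complex Gaussians, and the same value for real Gaussians is given by Chuah, Liu and Mei \cite[5.5]{CLM}. Sharpness rests on an example of Haagerup and Itoh \cite{HI}, which comes within $\e$ of $1/\sqrt2$ with matrices of size exponential in $1/\e$. These results do not say whether smaller matrices could do as well. For random signs in place of Gaussians they can, because Szarek's constant $1/\sqrt2$ is attained by scalars \cite{Sz}.

In this paper we prove that for Gaussians the exponential size is necessary. This improves the inequality in every finite dimension by a term of the best possible order. We prove a similar bound at the opposite extreme, and together the two bounds locate the smallest and the largest asymptotic energies of isotropic block circulants. The examples that match the bounds are classical, and our contribution is that they cannot be beaten except in the constant factors.

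The proof shows that a nearly extremal series produces reflections that nearly anticommute with an independent copy of a related series, and then that such reflections need a large space. Dimension bounds from approximate commutation relations are familiar in quantum information theory, see \cite{CRSV,OV}. For instance, in \cite[Cor.~3.7]{CRSV} errors of operator norm $\theta$ allow one to certify a dimension exponential in $1/\theta$. We need the exponent $1/\theta^2$, and we only control the errors in a weighted mean square.

Section \ref{S1} contains the definitions and the statements of Theorems \ref{KhinThm}--\ref{CircThm}, and Section \ref{S2} compares some graph ensembles. In Section \ref{S3} we reduce the lower bound of Theorem \ref{KhinThm} to four lemmas, which are proved along with Theorem \ref{TopThm} in Sections \ref{S4}--\ref{S7}. The examples and the proof of Theorem \ref{CircThm} are in Section \ref{S8}. Section \ref{S9} lists what remains open.

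\section{Preliminaries and main results}\label{S1}

The energy of a matrix is $\E(A):=\tr|A|$, where $|A|:=(A^*A)^{1/2}$. Throughout, $g_k$ are independent standard real Gaussians, and $\zeta_k$ are independent standard complex Gaussians with $\EE|\zeta_k|^2=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
For a tuple $A=(A_1,\dots,A_N)$ of complex $m\times m$ matrices set
\begin{equation}\label{RCnorm}
\rc{A}:=\max\Big\{\re\sum_k\tr B_k^*A_k\ \Big|\ \sum_kB_k^*B_k\leq I,\ \sum_kB_kB_k^*\leq I\Big\}.
\end{equation}
The {\sl Khintchine constant} $\kappa_m$ is the largest number such that
\begin{equation}\label{Khin}
\EE\,\E\Big(\sum_{k=1}^Ng_kA_k\Big)\geq\kappa_m\,\rc{A}
\end{equation}
for all $N$ and all such tuples. The constant $\kappa_m^\C$ is defined in the same way with $\zeta_k$ in place of $g_k$.
\end{definition}
\noindent By duality $\rc{A}$ is the usual norm of \cite{LPP,HM}, namely the infimum of $\tr(\sum Y_k^*Y_k)^{1/2}+\tr(\sum Z_kZ_k^*)^{1/2}$ over all decompositions $A_k=Y_k+Z_k$. We will only use \eqref{RCnorm}. Our main result is the first inequality below.

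\begin{theorem}\label{KhinThm}
There are absolute constants $c,C>0$ such that for all $m\geq1$
\begin{equation}\label{KhinEst}
\frac1{\sqrt2}+\frac c{\ln 2m}\leq\kappa_m\leq\kappa_m^\C\leq\frac1{\sqrt2}+\frac C{\ln 2m}\,.
\end{equation}
\end{theorem}

\begin{definition}
A {\sl Hermitian series} is a finite sum $X=\sum g_kA_k$ with Hermitian $A_k$. It is {\sl isotropic} if $\EE X^2=\sum A_k^2=I$.
\end{definition}
\noindent For an isotropic series of size $m$ the choice $B_k=A_k$ in \eqref{RCnorm} gives $\frac1m\EE\E(X)\geq\kappa_m$. The Cauchy--Schwarz inequality gives $\frac1m\EE\E(X)\leq1$, and this bound is also approached only logarithmically.

\begin{theorem}\label{TopThm}
There is an absolute constant $c>0$ such that every isotropic series $X$ of size $m$ satisfies
$$
\frac1m\,\EE\E(X)\leq1-\frac c{\ln 2m}\,.
$$
\end{theorem}

Next we define the block version of the ensemble studied in \cite{Kos}.
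\begin{definition}
Let $\Xi$ be a random real $m\times m$ matrix whose entries have finite variances, and let $\Xi_1,\Xi_2,\dots$ be independent copies of it. For $b<\frac n2$ the {\sl random band block circulant} $\A_{n,b}(\Xi)$ is the symmetric $nm\times nm$ matrix whose block rows are the successive right cyclic shifts of
$$
(0,\Xi_1,\dots,\Xi_b,0,\dots,0,\Xi_b^T,\dots,\Xi_1^T).
$$
We call $\Xi$ {\sl isotropic with variance $\s^2>0$} if $\widetilde\Xi:=\Xi-\EE\Xi$ satisfies $\EE\big(\widetilde\Xi\,\widetilde\Xi^T+\widetilde\Xi^T\widetilde\Xi\big)=2\s^2I$.
\end{definition}
\noindent For $m=1$ every non-constant $\Xi$ is isotropic, and $\s^2$ is its usual variance.

\begin{theorem}\label{CircThm}
For every $\Xi$ as above the limit
$$
\LL(\Xi):=\lim_{b\to\infty}\frac1{nm\sqrt b}\,\EE\E\big(\A_{n,b}(\Xi)\big)
$$
exists uniformly in $n>2b$. Let $\LL_m^-$ and $\LL_m^+$ be the infimum and the supremum of $\LL(\Xi)/\s$ over all isotropic $\Xi$ of size $m$. Then for all $m\geq1$
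\begin{equation}\label{CircEst}
\frac c{\ln 2m}\leq\LL_m^--1\leq\frac C{\ln 2m}\,,\qquad
\frac c{\ln 2m}\leq\sqrt2-\LL_m^+\leq\frac C{\ln 2m}\,.
\end{equation}
The same estimates hold if only isotropic $\Xi$ with entries $0,1$ are admitted.
\end{theorem}

\section{Comparison of block circulant graph energies}\label{S2}

If $\Xi$ has entries $0,1$ then $\A_{n,b}(\Xi)$ is the adjacency matrix of a graph on $\Z_n\times\{1,\dots,m\}$, in which $(i,\alpha)$ is joined to $(i+k,\beta)$ when $(\Xi_k)_{\alpha\beta}=1$. The limit energy is computed as follows. For any $\Xi$ write $\widetilde\Xi=\sum_j\xi_j\Gamma_j$, where $\Gamma_j$ are fixed real matrices and $\xi_j$ are centered orthonormal real random variables. We show in Section \ref{S8} that
\begin{equation}\label{LimForm}
\LL(\Xi)=\frac1m\,\EE\E(G),\qquad G:=\sum_j\big(\zeta_j\Gamma_j+\overline{\zeta}_j\Gamma_j^T\big).
\end{equation}
For $m=1$ this returns Koshkin's value $\LL/\s=2/\sqrt\pi\approx1.128$. If the entries of $\Xi$ are independent fair bits then $G$ is a multiple of a GUE matrix, and by the semicircle law $\LL/\s\to\frac{8\sqrt2}{3\pi}\approx1.200$ as $m\to\infty$.

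One might expect all isotropic ensembles to lie between these two values, but small blocks already go past both. Let $\Xi$ be the adjacency matrix of a uniformly random tournament on three vertices. Then $\s^2=\frac12$, and $G$ has eigenvalues $0,\pm|g|/\sqrt2$, where $g$ is a standard Gaussian vector in $\R^3$. Hence
$$
\LL/\s=\frac{4\sqrt2}{3\sqrt\pi}\approx1.064.
$$
In the other direction, let $\Xi=\left(\begin{smallmatrix}\alpha&\beta\\ \beta&1-\alpha\end{smallmatrix}\right)$ with independent fair bits $\alpha,\beta$. Again $\s^2=\frac12$, and the eigenvalues of $G$ are $\pm|g|/\sqrt2$ with $g\in\R^2$, so $\LL/\s=\sqrt{\pi/2}\approx1.253$.

By Theorem \ref{CircThm} the true endpoints are $1$ and $\sqrt2$. Neither is attained, and the smallest block size that comes within $\e$ of either is $e^{\Theta(1/\e)}$ as $\e\to0$.

\section{Outline of proof}\label{S3}

Here we derive the first two inequalities of \eqref{KhinEst} from four lemmas. A complex Gaussian series is a real one with the coefficients $A_k/\sqrt2$ and $iA_k/\sqrt2$. Doubling the $B_k$ in \eqref{RCnorm} in the same way shows that the new tuple has norm at least $\rc A$. Therefore $\kappa_m\leq\kappa_m^\C$.

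Replacing $A_k$ by $\left(\begin{smallmatrix}0&A_k\\A_k^*&0\end{smallmatrix}\right)$ doubles the left hand side of \eqref{Khin}. It at least doubles $\rc A$, as one sees by making the same replacement of the $B_k$. So it suffices to prove the lower bound for Hermitian tuples, at the cost of changing $m$ to $2m$. For these the maximum in \eqref{RCnorm} is attained at Hermitian $B_k$, because the constraint set is convex and closed under adjoints.

For random matrices we write
$$
\langle F_1,F_2\rangle:=\EE\tr F_1^*F_2,\qquad\|F\|:=\langle F,F\rangle^{1/2},
$$
and $\|\cdot\|_\infty$ denotes the operator norm. Fix $N$ and $m$. Let $\kappa=\frac1{\sqrt2}+\e$ be the minimum of $\EE\E(\sum g_kA_k)/\rc A$ over non-zero $N$-tuples of Hermitian $m\times m$ matrices. This is a ratio of two norms on a finite dimensional space, so the minimum is attained and is positive. The tuple $(I,0,\dots,0)$ shows that $\kappa\leq\sqrt{2/\pi}<0.8$. We have to prove that $\e\geq c/\ln 2m$.

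\begin{lemma}\label{Extremal}
There exist a Hermitian series $X$, an isotropic series $Y$ in the same Gaussian variables, and a fixed positive definite matrix $D$, all of the same size $m'\leq m$, such that
\begin{equation}\label{ExtrMom}
\tr D^3=1,\qquad\EE|X|=\kappa D,\qquad\EE\tr DX^2\geq1,
\end{equation}
\begin{equation}\label{ExtrEst}
\big\|(|X|-\sqrt2D)\,|X|^{1/2}\big\|^2+\big\|(X-YD)\,D^{1/2}\big\|^2\leq4\e.
\end{equation}
\end{lemma}
\noindent In particular, $\e\geq0$. We write $F_1\approx F_2$ if $\|F_1-F_2\|\leq C\sqrt\e$ with an absolute $C$. This relation is preserved by taking adjoints, and by multiplication on either side by random matrices whose operator norms are bounded by an absolute constant. Let $Y'$ be an independent copy of $Y$. Since $\EE Y'^2=I$, we also have
\begin{equation}\label{IndMult}
\|Y'F\|=\|FY'\|=\|F\|\quad\text{if $F$ is independent of $Y'$.}
\end{equation}

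The matrix $D$ may be far from scalar, and we keep it as a weight. Set
$$
\Om:=D^{3/2},\qquad U:=|X|/\sqrt2,\qquad P:=U^{3/2},
$$
so that $\|\Om\|=1$. Let $\Pi$ be the spectral projection of $Y$ for the set $\{|y|>\frac12\}$. The next lemma says that with this weight the spectrum of $Y$ is concentrated near $0$ and $\pm\sqrt2$.

\begin{lemma}\label{Cubic}
We have $Y\Om\approx\Om Y$, $\ (Y^3-2Y)\Om\approx0$ and $\frac12Y^2\Om\approx\Pi\Om\approx P$.
\end{lemma}
\noindent The reflection $R:=2\Pi-I$ commutes with $Y$, but it nearly anticommutes with the independent copy.

\begin{lemma}\label{Reflect}
We have $R\Om\approx\Om R$ and $RY'\Om+Y'\Om R\approx0$.
\end{lemma}
\noindent The size of the matrices enters only in the last step, which does not involve Gaussian variables.

\begin{lemma}\label{Dimension}
Let $\Om$ be a fixed Hermitian $m\times m$ matrix with $\|\Om\|=1$. Let $R,Z$ be commuting random Hermitian matrices with $R^2=I$, $\|Z\|_\infty\leq2$ and $\|Z\Om\|\geq\frac12$, and let $Z'$ be a copy of $Z$ independent of $R$. If
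$$
\|R\Om-\Om R\|^2\leq\delta,\qquad\|Z\Om-\Om Z\|^2\leq\delta,\qquad\|RZ'\Om+Z'\Om R\|^2\leq\delta,
$$
then $\delta\geq c/\ln 2m$.
\end{lemma}

\begin{proof}[Proof of the lower bound in {\rm\bf Theorem \ref{KhinThm}}]
Put $Z:=\psi(Y)$, where $\psi(y):=\max\{-2,\min\{y,2\}\}$. Since $|y-\psi(y)|\leq|y^3-2y|$, Lemma \ref{Cubic} gives $Z\Om\approx Y\Om$. Hence $Z\Om\approx\Om Z$, and $RZ'\Om+Z'\Om R\approx0$ by Lemma \ref{Reflect}. Also $\|Z\Om\|\geq1-C\sqrt\e$, because $\|Y\Om\|=1$. If $C\sqrt\e>\frac12$ there is nothing to prove. Otherwise Lemma \ref{Dimension} applies with $\delta=C\e$, and gives $\e\geq c/\ln 2m'\geq c/\ln 2m$.
\end{proof}

\section{Extremal series}\label{S4}

In this section we prove Lemma \ref{Extremal}. We begin with a third moment bound. It is obtained by the integration by parts commonly used for the upper Khintchine inequalities, see \cite{Tr2}, and \cite{MJ} for a version with exchangeable pairs.

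\begin{lemma}\label{Third}
A Hermitian series $X=\sum g_kA_k$ satisfies
$$
\EE\tr|X|^3\leq2\tr\big(\EE X^2\cdot\EE|X|\big).
$$
\end{lemma}
\begin{proof}
The function $f(x):=x|x|$ is continuously differentiable, and its divided differences satisfy $0\leq f^{[1]}(x,y)\leq|x|+|y|$. Write $A_k$ in an orthonormal eigenbasis of $X$ with eigenvalues $\lambda_i$, and set $\partial_k:=\partial/\partial g_k$. The Daleckii--Krein formula \cite[V.3.3]{Bh} states that $\partial_kf(X)$ has entries $f^{[1]}(\lambda_i,\lambda_j)(A_k)_{ij}$. Therefore
$$
\tr A_k\,\partial_kf(X)=\sum_{i,j}f^{[1]}(\lambda_i,\lambda_j)\,|(A_k)_{ij}|^2\leq2\tr A_k^2|X|.
$$
Gaussian integration by parts gives $\EE\tr Xf(X)=\sum_k\EE\tr A_k\,\partial_kf(X)$, and the claim follows.
\end{proof}

We will vary a minimizer by congruences, as is done in operator scaling \cite{Gur}.

\begin{proof}[Proof of {\rm\bf Lemma \ref{Extremal}}]
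Let $A$ be a minimizing tuple, and let $B$ be a Hermitian tuple attaining the maximum in \eqref{RCnorm} for it. Set $X:=\sum g_kA_k$ and $D:=\kappa^{-1}\EE|X|$. Splitting $X$ into its positive and negative parts shows that $\E(T^*XT)\leq\tr T^*|X|T$ for any matrix $T$. By the definition of $\kappa$,
$$
\kappa\tr T^*DT\geq\EE\E(T^*XT)\geq\kappa\,\rc{(T^*A_kT)_k}\geq\kappa\sum_k\tr B_kT^*A_kT,
$$
with equality throughout at $T=I$. Take $T=I+tH$ and compare the derivatives of the outer terms at $t=0$. This gives $\re\tr DH=\re\tr\sum_kB_kA_kH$ for every complex matrix $H$, so
\begin{equation}\label{Euler}
D=\sum_kB_kA_k.
\end{equation}

If $Dw=0$ then $Xw=0$ almost surely, and so $A_kw=0$ for all $k$. We may therefore compress all matrices to the range of $D$. This keeps \eqref{Euler}, $\EE|X|=\kappa D$ and $\sum B_k^2\leq I$, and makes $D$ positive definite. Adjoin $A_0:=0$ and $B_0:=(I-\sum_{k\geq1}B_k^2)^{1/2}$, so that $Y:=\sum_{k\geq0}g_kB_k$ is isotropic. Finally, multiply $A$ and $D$ by a positive number to get $\tr D^3=1$.

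Denote $v:=\EE\tr DX^2$. By \eqref{Euler},
$$
\big\|(X-YD)D^{1/2}\big\|^2=v-2\re\tr\Big(D^2\sum_kB_kA_k\Big)+\tr D^3=v-1.
$$
Thus $v\geq1$, which completes \eqref{ExtrMom}. Lemma \ref{Third} gives $\EE\tr|X|^3\leq2\kappa v$, hence
\begin{align*}
\big\|(|X|-\sqrt2D)|X|^{1/2}\big\|^2&=\EE\tr|X|^3-2\sqrt2\,v+2\kappa\\
&\leq4\e-(2\sqrt2-2\kappa)(v-1).
\end{align*}
Since $2\sqrt2-2\kappa>1$, adding the two displays proves \eqref{ExtrEst}.
\end{proof}

\section{Cubic relation}\label{S5}

In this section we pass from $X$ to $Y$ and prove Lemma \ref{Cubic}. The operator norm of $Y$ is not bounded, so the relation $\approx$ cannot simply be multiplied by $Y$. The next lemma lets us truncate at a fixed level and remove the truncation afterwards.

\begin{lemma}\label{Poly}
Let $Y=\sum g_kB_k$ be isotropic, and let $Q$ be its spectral projection for $[-8,8]$. If $p$ is a matrix valued polynomial in the $g_k$ of degree at most $3$, then
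$$
{\rm(i)}\ \ \sum_k\|\partial_kp\|^2\leq3\|p\|^2;\qquad\qquad{\rm(ii)}\ \ \|p\|\leq2\|Qp\|.
$$
\end{lemma}
\begin{proof}
Expansion in Hermite polynomials gives $\sum_k\|\partial_kq\|^2\leq j\|q\|^2$ for $q$ of degree at most $j$, which includes (i). Consider the operator $Jq:=\sum B_k\partial_kq$ on polynomials, and its adjoint $J^*q=\sum B_k(g_k-\partial_k)q$. The block row $(B_k)_k$ is a contraction, so $\|Jq\|\leq\sqrt j\,\|q\|$. As $J^*p$ has degree at most $4$,
$$
\|J^*p\|^2=\langle p,JJ^*p\rangle\leq2\|p\|\,\|J^*p\|.
$$
Hence $\|Yp\|=\|Jp+J^*p\|\leq4\|p\|$. It follows that $\|(I-Q)p\|\leq\frac18\|Yp\|\leq\frac12\|p\|$, which implies (ii).
\end{proof}

To compare functions of $D$ and $U$ we use the joint distribution device of Connes \cite{Con}. Let $E_d$ and $F_u$ be the spectral projections of $D$ and $U$ for the eigenvalues $d>0$ and $u\geq0$. We say that the matrix $\sum_{d,u}\varphi(d,u)E_dF_u$ has {\sl symbol} $\varphi$. The products $E_dF_u$ are pairwise orthogonal in the trace inner product. The matrix $(D-U)U^{1/2}$ has symbol $\sqrt u\,(d-u)$, and it is $\approx0$ by \eqref{ExtrEst}. Consequently, for any number $a$,
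\begin{equation}\label{Symbol}
|\varphi(d,u)|\leq a\sqrt u\,|d-u|\quad\text{implies}\quad
\Big\|\sum_{d,u}\varphi(d,u)E_dF_u\Big\|\leq Ca\sqrt\e.
\end{equation}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Cubic}}]
Let $S:=\sgn X$ with the convention $\sgn0=1$, and let $W:=SP=PS$. Applying \eqref{Symbol} to $\varphi=u(\sqrt d-\sqrt u)$ and taking adjoints we get $UD^{1/2}\approx P$. By \eqref{ExtrEst}, $Y\Om\approx XD^{1/2}=\sqrt2\,SUD^{1/2}$. Since $W$ is Hermitian,
\begin{equation}\label{YOm}
Y\Om\approx\sqrt2\,W\approx\Om Y.
\end{equation}

Next we construct a bounded substitute for $\Om^{-1}P$. Let $\gamma$ be the standard Gaussian measure on $\R$, and define
$$
K:=\int_\R D^{it}U^{-it}\,d\gamma(t),
$$
where the imaginary powers of $U$ are taken to vanish on its kernel. Clearly $\|K\|_\infty\leq1$. We claim that
\begin{equation}\label{Krel}
\Om K\approx P\approx PK.
\end{equation}
Both symbols below vanish for $u=0$, and for $u>0$ we put $s:=d/u$. The symbol of $\Om K-P$ is
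$$
u^{3/2}\Big(s^{3/2}e^{-\frac12\ln^2s}-1\Big).
$$
The bracket is smooth and bounded on $(0,\infty)$ and vanishes at $s=1$. So its modulus is at most $C|s-1|$, and \eqref{Symbol} gives the first relation in \eqref{Krel}. For the second, write
$$
PK-P=\int_\R\big(PD^{it}-PU^{it}\big)U^{-it}\,d\gamma(t).
$$
The adjoint of $PD^{it}-PU^{it}$ has a symbol of modulus
$$
u^{3/2}|s^{it}-1|\leq(4+2|t|)\,u^{3/2}|s-1|,
$$
as one checks separately for $s<\frac12$ and $s\geq\frac12$. Applying \eqref{Symbol} and integrating in $t$ completes the proof of \eqref{Krel}.

Let $Q$ be as in Lemma \ref{Poly}, so that $\|QY\|_\infty\leq8$. By \eqref{YOm} and \eqref{Krel},
$$
QYP\approx QY\Om K\approx\sqrt2\,QSPK\approx\sqrt2\,QW.
$$
Multiplying by $S$ on the right we also get $QYW\approx\sqrt2\,QP$. Therefore
\begin{equation}\label{QY2}
QY^2\Om\approx\sqrt2\,QYW\approx2QP,
\end{equation}
and after one more multiplication by $QY$,
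$$
QY^3\Om\approx2QYP\approx2\sqrt2\,QW\approx2QY\Om.
$$
Lemma \ref{Poly}(ii) for $p=(Y^3-2Y)\Om$ now gives $(Y^3-2Y)\Om\approx0$.

It follows that $\phi(Y)\Om\approx0$ whenever $|\phi(y)|\leq|y^3-2y|$ on $\R$. In particular,
$$
\Pi\Om\approx\tfrac12Y^2\Om,\qquad(I-Q)\Pi\Om\approx0,\qquad(I-Q)Y\Om\approx0.
$$
The first of these relations and \eqref{QY2} give $QP\approx Q\Pi\Om$. The third and \eqref{YOm} give $(I-Q)P=(I-Q)WS\approx0$. Together with the second they yield $P\approx\Pi\Om$.
\end{proof}

\section{Reflections}\label{S6}

In this section we prove Lemma \ref{Reflect} and Theorem \ref{TopThm}. Anticommuting with $R$ means having no diagonal blocks with respect to $\Pi$ and $\Pi^\perp:=I-\Pi$. We estimate one block by differentiating the cubic relation. The other is then controlled because $\Pi$ carries at most about half of the weight.

\begin{proof}[Proof of {\rm\bf Lemma \ref{Reflect}}]
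Since $P$ is Hermitian, Lemma \ref{Cubic} implies $\Pi\Om\approx\Om\Pi$ and $Y^2\Om\approx\Om Y^2$. The former is the first claim. Put $H:=\frac12(Y'\Om+\Om Y')$. This matrix is Hermitian, $H\approx Y'\Om\approx\Om Y'$, and
$$
RH+HR=2(H_1-H_0),\qquad H_1:=\Pi H\Pi,\quad H_0:=\Pi^\perp H\Pi^\perp.
$$
It remains to show that $H_0\approx0$ and $H_1\approx0$.

{\sl The block $H_0$.} Write $Y'=\sum g_k'B_k$ and $p:=(Y^3-2Y)\Om$. By Lemma \ref{Poly}(i),
$$
\sum_kg_k'\,\partial_kp=\big(Y^2Y'+YY'Y+Y'Y^2-2Y'\big)\Om\approx0.
$$
Multiply by $\Pi^\perp$ on both sides and set $Y_0:=\Pi^\perp Y$, so that $\|Y_0\|_\infty\leq\frac12$. By \eqref{IndMult} we have $Y'Y\Om\approx Y'\Om Y$ and $Y'Y^2\Om\approx Y'\Om Y^2$. After these substitutions every term is $Y'\Om$ with bounded factors on its two sides, and we may replace $Y'\Om$ by $H$. The result is
$$
Y_0^2H_0+Y_0H_0Y_0+H_0Y_0^2-2H_0\approx0.
$$
The first three terms have total norm at most $\frac34\|H_0\|$, so $H_0\approx0$.

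{\sl The weight of $\Pi$.} We claim that
\begin{equation}\label{Half}
\langle\Om,R\Om\rangle\leq C\e.
\end{equation}
Compare symbols using $|d^{3/2}-u^{3/2}|\geq\sqrt d\,|d-u|$, and then apply \eqref{ExtrMom}:
$$
\|\Om-P\|^2\geq\|D^{1/2}(D-U)\|^2=1-\sqrt2\,\kappa+\tfrac12\,\EE\tr DX^2\geq\tfrac12-\sqrt2\,\e.
$$
On the other hand, $\Om-P=\Pi^\perp\Om-\Delta$ with $\Delta:=P-\Pi\Om\approx0$, and
$$
\langle\Pi^\perp\Om,\Delta\rangle=\langle\Pi^\perp\Om\Pi^\perp,P\rangle+\langle\Pi^\perp\Om\Pi,\Delta\rangle.
$$
The first term on the right is non-negative, since both matrices are positive semidefinite. The second has modulus at most $C\e$, since $\Pi^\perp\Om\Pi\approx\Pi^\perp\Pi\Om=0$. Hence $\|\Om-P\|^2\leq\|\Pi^\perp\Om\|^2+C\e$. So $\|\Pi^\perp\Om\|^2\geq\frac12-C\e$, and \eqref{Half} follows from $\langle\Om,R\Om\rangle=1-2\|\Pi^\perp\Om\|^2$.

{\sl The block $H_1$.} Let $\overline R:=\EE R$. By Lemma \ref{Cubic} we have $R\Om\approx(Y^2-I)\Om$, and taking expectations gives $\overline R\Om\approx0$. The two off-diagonal blocks of $H$ have equal norms, and $H$ is independent of $R$. Therefore
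$$
\|H_1\|^2-\|H_0\|^2=\|\Pi H\|^2-\|\Pi^\perp H\|^2=\langle H,\overline RH\rangle.
$$
Write $H=\Om Y'+\Delta'$ with $\Delta'\approx0$. Using $\EE Y'^2=I$ we obtain
$$
\langle H,\overline RH\rangle=\langle\Om,R\Om\rangle+2\re\langle\Delta',\overline R\Om Y'\rangle+\langle\Delta',\overline R\Delta'\rangle\leq C\e
$$
by \eqref{Half} and \eqref{IndMult}. Thus $H_1\approx0$.
\end{proof}

At the opposite extreme the weight is scalar, and the reflection is simply the sign of the series.

\begin{proof}[Proof of {\rm\bf Theorem \ref{TopThm}}]
Write $\frac1m\EE\E(X)=1-\e$, let $\approx$ refer to this $\e$, and take $\Om:=I/\sqrt m$. Then $\|(|X|-I)\Om\|^2=2\e$, so $R:=\sgn X$ satisfies $R\Om\approx X\Om$. If $Q$ is the spectral projection of $X$ for $[-8,8]$, then
$$
Q(X^2-I)\Om=Q(|X|+I)(|X|-I)\Om\approx0.
$$
Lemma \ref{Poly}(ii) removes the factor $Q$, and Lemma \ref{Poly}(i) then gives $(XX'+X'X)\Om\approx0$ for an independent copy $X'$. Put $R':=\sgn X'$. Since $\Om$ is scalar, \eqref{IndMult} yields
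$$
(RR'+R'R)\Om\approx(RX'+X'R)\Om\approx(XX'+X'X)\Om\approx0.
$$
Lemma \ref{Dimension} with $Z=R$ gives $\e\geq c/\ln 2m$.
\end{proof}

\section{Dimension bound}\label{S7}

We prove Lemma \ref{Dimension} by encoding about $1/\delta$ random signs into one matrix in such a way that each sign can be detected. This is a random access code in the sense of \cite{Nay}, and the possibility of using such codes for approximately commuting operators is discussed in \cite[Sec.~3]{CRSV}. The point here is that for independently chosen reflections it is the squares of the errors that add up. In place of an entropy bound we use the matrix Rademacher inequality \cite[Thm.~4.6.1]{Tr1}. It states that for fixed self-adjoint operators $\mathcal Z_i$ on a Hilbert space of dimension $M$, and independent uniform signs $\eta_i$,
\begin{equation}\label{MatRad}
\EE\,\lambda_{\max}\Big(\sum_i\eta_i\mathcal Z_i\Big)\leq\Big(2\,\Big\|\sum_i\mathcal Z_i^2\Big\|_\infty\ln M\Big)^{1/2}.
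\end{equation}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Dimension}}]
Replace $R$, $Z$, $\Om$ by
$$
R\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Om\otimes\frac1{\sqrt2}\begin{pmatrix}1&0\\0&1\end{pmatrix}.
$$
The size becomes $2m$, and now $RZ=-ZR$ and $\|RZ'\Om-Z'\Om R\|^2\leq\delta$. The other hypotheses are unchanged.

Take independent copies $(R_i,Z_i)$, $i=1,\dots,L$, of the pair $(R,Z)$, and independent uniform signs $\eta_i$ that are independent of all the pairs. Set $V_i:=I$ if $\eta_i=1$, and $V_i:=R_i$ otherwise. Then $Z_iV_i=\eta_iV_iZ_i$. The map
$$
\T F:=\EE\,V_iFV_i=\tfrac12\big(F+\EE\,RFR\big)
$$
is self-adjoint in the trace inner product, and $0\leq\T\leq1$. If $V$ is a product of $j\leq L$ of the $V_i$ with distinct indices, then $\EE\,VFV^*=\T^jF$ for every fixed $F$. As $1-x^j\leq j(1-x)$ on $[0,1]$,
\begin{equation}\label{Walk}
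\|VF-FV\|^2=2\langle F,(1-\T^j)F\rangle\leq2L\langle F,(1-\T)F\rangle=\frac L2\,\|RF-FR\|^2.
\end{equation}

Write $F_1\sim F_2$ if $\|F_1-F_2\|\leq C\sqrt{L\delta}$. By \eqref{Walk}, $V\Om\sim\Om V$ for every such product. If the product omits the index $i$, then conditioning on $Z_i$ also gives $VZ_i\Om\sim Z_i\Om V$.

Define $\Psi:=V_1\cdots V_L\,\Om$, so that $\tr\Psi^*\Psi=1$ for every outcome. Fix $i$, and put $V_-:=V_1\cdots V_{i-1}$ and $V_+:=V_{i+1}\cdots V_L$. Then
\begin{multline*}
Z_i\Psi\sim Z_i\Om V_-V_iV_+\sim V_-Z_i\Om V_iV_+\sim V_-Z_iV_i\Om V_+\\
=\eta_iV_-V_iZ_i\Om V_+\sim\eta_iV_-V_iV_+Z_i\Om\sim\eta_i\Psi Z_i.
\end{multline*}
The operator $\mathcal Z_iF:=Z_iFZ_i$ is self-adjoint on a space of dimension $4m^2$, and its norm is at most $4$. Since $\|\Psi Z_i\|=\|Z\Om\|\in[\frac12,2]$,
$$
\langle\Psi,\eta_i\mathcal Z_i\Psi\rangle=\langle Z_i\Psi,\eta_i\Psi Z_i\rangle\geq\tfrac14-C\sqrt{L\delta}.
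$$
We sum over $i$ and apply \eqref{MatRad} conditionally on the $Z_i$:
$$
L\Big(\tfrac14-C\sqrt{L\delta}\Big)\leq\EE\,\lambda_{\max}\Big(\sum_{i=1}^L\eta_i\mathcal Z_i\Big)\leq8\sqrt{L\ln 2m}.
$$
For $L=\lceil64^2\ln 2m\rceil$ the right hand side is at most $L/8$. Hence $C\sqrt{L\delta}\geq\frac18$, which is the claim.
\end{proof}

\section{Block circulants and exterior algebras}\label{S8}

It remains to describe the matching examples and to pass to block circulants. Let $a_k$ be exterior multiplication by the $k$-th basis vector in the exterior algebra $\bigwedge\C^N$, and put $a(z):=\sum z_ka_k$. Then $a(z)$ is $|z|$ times a partial isometry, and its rank on $\bigwedge^j\C^N$ is $\binom{N-1}j$. On that subspace $\sum a_k^*a_k=(N-j)I$ and $\sum a_ka_k^*=jI$. The next computation is the one made in \cite[Thm.~2.9]{HM} for the example of \cite{HI}.

\begin{proof}[Proof of the upper bound in {\rm\bf Theorem \ref{KhinThm}}]
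Let $N=2j+1$, and regard the $a_k$ as maps from $\bigwedge^j$ to $\bigwedge^{j+1}$. They are square matrices of size $\binom Nj\leq4^j$. The choice $B_k=a_k/\sqrt{j+1}$ gives $\rc a\geq\sqrt{j+1}\binom Nj$. Since $\EE|\zeta|\leq\sqrt N$,
\begin{equation}\label{HIex}
\frac{\EE\E(a(\zeta))}{\rc a}\leq\frac{\sqrt N\binom{2j}j}{\sqrt{j+1}\binom{2j+1}j}=\frac1{\sqrt2}\sqrt{1+\frac1N}\,.
\end{equation}
Take $j=\lfloor\log_4m\rfloor$, and pad the matrices with zeros to size $m$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem \ref{CircThm}}]
{\sl The limit.} The discrete Fourier transform turns $\A_{n,b}(\Xi)$ into the direct sum of the matrices
$$
F(t):=\sum_{k=1}^b\big(e^{ikt}\Xi_k+e^{-ikt}\Xi_k^T\big),\qquad t=\frac{2\pi r}n,\quad r=1,\dots,n.
$$
Expand $\Xi_k=\EE\Xi+\sum_j\xi_{jk}\Gamma_j$ as in \eqref{LimForm}, and set
$$
z_j(t):=\frac1{\sqrt b}\sum_{k=1}^be^{ikt}\xi_{jk},\qquad h(t):=\frac1{\sqrt b}\sum_{k=1}^be^{ikt}.
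$$
Then $F(t)/\sqrt b$ is the sum of $h(t)\,\EE\Xi+\sum_jz_j(t)\Gamma_j$ and its adjoint. Moreover, $\EE z_j\overline z_l=\delta_{jl}$ and $\EE z_jz_l=\delta_{jl}\,h(2t)/\sqrt b$.

Call $t$ good if $|\sin t|\geq b^{-1/4}$. For good $t$ summing the geometric progressions gives $|h(t)|,|h(2t)|\leq2b^{-1/4}$. Along any sequence of good points with $b\to\infty$ the vector $(z_j)$ converges in distribution to $(\zeta_j)$ by the Lindeberg theorem. Its condition holds because the weights are unimodular and the vectors $(\xi_{jk})_j$ are identically distributed with finite variance. The second moments are bounded, so $\EE\E(F(t))/\sqrt b\to\EE\E(G)$ uniformly over the good points.

The remaining points form a fraction $\beta=O(b^{-1/4})$ of all $n$ points. The mean of $|h|^2$ over all points equals $1$. By the Cauchy--Schwarz inequality the remaining points contribute $O(\beta+\sqrt\beta)$ to the normalized expected energy, with a constant depending on $\Xi$. This proves that the limit exists and is given by \eqref{LimForm}.

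{\sl The bounds.} We have $\EE G^2=\sum_j(\Gamma_j\Gamma_j^T+\Gamma_j^T\Gamma_j)$, which equals $2\s^2I$ for isotropic $\Xi$. So $G/(\sqrt2\,\s)$ is an isotropic series in the normalized real and imaginary parts of the $\zeta_j$. Theorems \ref{KhinThm} and \ref{TopThm} give the two lower bounds in \eqref{CircEst}.

{\sl The graphs.} In the standard basis the matrices $M_k:=a_k+a_k^*$ are symmetric, with entries $0,\pm1$ and pairwise disjoint supports. For $N=2j+1$ we use them in two ways.

First, compress them to $\bigwedge^j\oplus\bigwedge^{j+1}$. Then $\sum M_k^2=sI$ with $s=j+1$. The computation in \eqref{HIex} shows that the isotropic series $X:=s^{-1/2}\sum g_kM_k$ has expected normalized energy at most $\sqrt{(1+1/N)/2}$.

Second, keep the whole exterior algebra. Then $s=N$, the $M_k$ are anticommuting reflections, and $|X|=\rho I$ with $\rho:=|g|/\sqrt N$. Here
$$
2-2\,\EE\rho=\EE(\rho-1)^2\leq\EE(\rho^2-1)^2=\frac2N\,,
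$$
so the expected normalized energy is at least $1-1/N$.

In both cases the size $m_0$ satisfies $s\leq m_0\leq2^N$. Let $M_k^+$ be the entrywise absolute value of $M_k$, and put
$$
\Xi_0:=\frac12\sum_{k=1}^N\big(M_k^++\eta_kM_k\big)
$$
with independent uniform signs $\eta_k$. This matrix has entries $0,1$, and it is isotropic with $\s^2=s/4$. By \eqref{LimForm}, $\LL(\Xi_0)/\s=\frac{\sqrt2}{m_0}\EE\E(X)$. This is at most $\sqrt{1+1/N}$ in the first case, and at least $\sqrt2\,(1-1/N)$ in the second.

Given $m\geq4$, take the largest odd $N$ with $2^N\leq\sqrt m$, so that $N\geq c\ln 2m$. Write $m=qm_0+r$ with $m_0\leq r<2m_0$. Let $\Xi$ be the direct sum of $q$ copies of $\Xi_0$ and one $r\times r$ block that has independent fair bits on $s$ cyclic diagonals and zeros elsewhere. The last block is isotropic with the same $\s$. The quantity $\LL/\s$ is a weighted average over the summands, and lies in $[0,\sqrt2]$ for each of them. So the last block changes it by at most $\sqrt2\,r/m\leq3/\sqrt m$. This proves the upper bounds in \eqref{CircEst} with $0,1$ blocks. For $m<4$ take $\Xi=\alpha I$ with a fair bit $\alpha$, and enlarge $C$.
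\end{proof}

\section{Conclusions and generalizations}\label{S9}

We determined the order at which the Gaussian Khintchine constant of $m\times m$ matrices approaches $1/\sqrt2$ (Theorem \ref{KhinThm}), and the order at which the extreme energies of isotropic block circulant matrices and graphs approach their limiting values (Theorems \ref{TopThm} and \ref{CircThm}). The constants $c$ and $C$ do not match. We do not know whether $(\kappa_m-1/\sqrt2)\ln m$ converges, or whether the exterior algebra examples are exact optimizers in their own dimensions.

The proof also shows why random signs behave differently. The sum $Y=(\eta_1+\eta_2)/\sqrt2$ satisfies $Y^3=2Y$ exactly, but only on the discrete cube, and so the relation cannot be differentiated as in Section \ref{S6}. Steinhaus variables have the dimension-free constant $1/\sqrt2$ as well \cite{HM}, and we have not determined the dependence on $m$ for them.

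For block circulants we treated only the limit of the expected energy with $m$ fixed. Block versions of the rate and deviation estimates of \cite{Kos}, with explicit dependence on $m$, would allow the blocks to grow with the band width. It would also be interesting to find the extreme values for graph ensembles in which edges are never negatively correlated, since our examples rely on negative correlations.

\end{document}
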